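# The Power of Polynomial Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant and Valiant showed that a distribution property that is *linear* in the histogram has a near-optimal estimator that is *linear* in the fingerprint of the sample, provided the property is continuous and the accuracy is moderate. We show that, up to constant factors, the same principle holds in every degree, at every accuracy, and without continuity.

Let $\pi$ be a symmetric property of distributions on $n$ elements that is a polynomial of degree $D$ in the histogram, with bounded measurable coefficients. If some $k$-sample estimator has worst-case root-mean-square error $r$, then a polynomial of degree $D$ in the fingerprint of $Ck$ samples has error at most $Cr$. The constant $C$ depends only on $D$. The estimator is obtained from $\pi$ by an explicit linear map that is the same for all such properties.

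It follows that for an *arbitrary* symmetric property, up to the same factors in error and sample size, the best degree-$D$ estimator pays the minimax error plus the distance from the property to those of degree $D$. As an application, $O(n/(\epsilon^2\log n))$ samples suffice to estimate the Gini coefficient to any accuracy $\epsilon\le 1$.

## 1 Introduction

For a property that ignores the labels of the domain, a sample can be condensed to its *fingerprint*: the number of elements seen once, twice, and so on. Valiant and Valiant [18] asked how elaborately the fingerprint must be processed. For properties of the form $\sum_i f(p_i)$, which are linear in the histogram of the distribution, they showed that a dot product suffices. Their theorem assumes continuity in the relative earthmover metric, and an accuracy of $k^{-o(1)}$ from $k$ samples.

Many symmetric properties are not linear. The Gini coefficient compares pairs of probabilities, and the variance of the log-probability contains the square of the entropy. For such properties the linear programming duality of [18] is unavailable, since the histograms with a large property value need not form a convex set. Splitting a property into linear factors does not settle the matter either, since the property may be far easier to estimate than its factors. This leaves a basic question:

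*Does an estimator ever need a higher degree than the property it estimates?*

Our main result is that for symmetric properties it does not. For each fixed $D$, a property of degree $D$ in the histogram has an estimator of degree $D$ in the fingerprint that is optimal up to constant factors in sample size and in worst-case root-mean-square error. The constants do not depend on the property, the domain size or the accuracy.

This also determines how good low-degree estimators are for all other symmetric properties. The mean of a degree-$D$ estimator is a degree-$D$ property, so the estimator must pay for approximating its target by such a property. Up to the same constant factors, it pays nothing else beyond the minimax error.

### 1.1 Techniques

The proof extracts structure from a hypothetical good estimator, and then builds a new estimator from that structure alone.

Symmetry lets a hard instance repeat an element of probability $x$ about $1/(x+1/n)$ times. By varying the numbers of repetitions we isolate each coefficient of the property. We then show that estimability forces the coefficients to be close to band-limited functions of $\sqrt x$, one variable at a time.

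Conversely, a Poisson count can be converted exactly into a folded Gaussian observation of $\sqrt x$. Gaussian deconvolution then assigns to each count a signed measure over probabilities. Substituting these measures into the property gives an estimator of the same degree.

Both steps treat the probabilities as free parameters, but they must sum to one, and without continuity we cannot simply renormalize. We remove the constraint by a random padding that restores the total mass exactly, yet whose random entries look independent to every function of degree $D$. Finally, elements that carry a large share of the mass cannot be repeated. We peel them off by an induction in which each one uses up one degree.

### 1.2 Explicit Bounds on Sample Complexity

The argument produces an explicit seminorm of the coefficients that brackets the minimax error on distributions without large atoms (Theorem 2). Bounding this seminorm is a calculation in one variable. For Lipschitz coefficients it gives error $O(\sqrt{n/(k\log n)})$ for every $k$ (Theorem 3).

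### 1.3 Further Directions

Our constants are large, and we have not optimized them. For $D=1$, under its hypotheses, [18] loses only a factor $1+o(1)$ in the sample size. We do not know whether that is possible for $D\ge2$. We also leave open properties of several distributions. The principle does not extend to every estimation problem: Appendix C shows that it fails badly for a label-dependent cubic property on a restricted class of distributions.

## 2 Related Work

### 2.1 Property Estimation

Sublinear-sample estimators for entropy and support size were given in [17], following the lower bound framework of [19]. Polynomial approximation and moment matching then gave minimax rates for many linear properties [9, 11, 12, 20]. That method, including the unbiased estimation of a trigonometric approximation under Gaussian noise, goes back to Lepski, Nemirovski and Spokoiny [14]. Our one-variable estimates follow its pattern, and use deconvolution kernels as in [16].

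Nonlinear symmetric properties have been handled by estimating a histogram and plugging it in, through linear programming [17], local moment matching [7] or profile maximum likelihood [1, 8]. The guarantees need continuity, or a competitor with a very small failure probability. Han [6] showed that, under a mild condition on the estimated distribution, no single plug-in rule is optimal for all Lipschitz linear properties at accuracies well below $k^{-1/3}$. Our rule is also universal, but it substitutes signed measures.

### 2.2 Optimality of Restricted Estimators

The closest results are [18] and the work of Polyanskiy and Wu [15], which builds on Donoho and Liu [4]. Polyanskiy and Wu prove by convex duality that, under regularity conditions, additive estimators are optimal up to constants for additive functionals. These are statements about degree one.

In degree two, Donoho and Nussbaum [5] treat diagonal quadratic functionals of a Gaussian mean, and Cai and Low [3] show that quadratic estimators can be suboptimal there. Juditsky and Nemirovski [13] construct quadratic estimators by convex programming. We know of no earlier theorem establishing the optimality of degree-$D$ estimators for all symmetric properties of degree $D\ge2$.

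## 3 Definitions and Examples

Let $\mathcal D^n$ be the set of distributions on $[n]$. A property $\pi:\mathcal D^n\to\mathbb R$ is *symmetric* if it is invariant under permutations. For a nonnegative vector $x$, we write $|x|$ for the sum of its entries, $x_I$ for the subvector indexed by $I$, and $x\wedge\beta$ for the entrywise minimum with $\beta$. The count of element $i$ in the sample is $N_i$.

**Definition 1.** A *form of degree at most $D$* is a function
$$F(x)=f_0+\sum_{d=1}^D\ \sum_{|I|=d}f_d(x_I),$$
whose *kernels* $f_d$ are symmetric, bounded and Borel, and vanish when any argument is $0$. A property has degree at most $D$ if it agrees with such a form on $\mathcal D^n$. An estimator has degree at most $D$ if it is such a form in $(N_1,\dots,N_n)$.

Grouping equal arguments shows that these are polynomials of degree at most $D$ in the histogram $h(x)=|\{i:p_i=x\}|$ and in the fingerprint $\mathcal F_j=|\{i:N_i=j\}|$, respectively. Every permutation-invariant sum of bounded Borel functions of at most $D$ coordinates is a form. Its kernels are given by inclusion–exclusion: $f_d(x)=\sum_{J\subseteq[d]}(-1)^{d-|J|}F(x_J)$, with omitted entries set to zero. The bounds on the kernels enter none of our estimates.

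**Definition 2.** The *error* of an estimator $T$ on a class is the supremum over the class of $(E_p(T-\pi(p))^2)^{1/2}$. Let $R_k(\pi)$ be the least error on $\mathcal D^n$ of a $k$-sample estimator, and $R_k^D(\pi)$ the least error of one of degree at most $D$. Let $e_D(\pi)$ be the infimum of $\sup_p|\pi(p)-\pi'(p)|$ over properties $\pi'$ of degree at most $D$.

Averaging a randomized estimator over its randomness does not increase its error.

**Example 3.** Entropy has degree 1, and a product of $D$ properties of degree 1 has degree at most $D$. The Gini coefficient has degree 2:
$$G(p)=\frac1{2n}\sum_{i,j}|p_i-p_j|=\frac{n-1}{n}-\frac2n\sum_{i<j}\min(p_i,p_j).$$

### 3.1 Poisson Samples

*Poisson sampling at rate $k$* from a nonnegative vector $x$ gives independent counts $N_i\sim Poi(kx_i)$. The vector need not sum to one. Write $\mathsf h(x,x')=\|\sqrt x-\sqrt{x'}\|_2$. The empirical distribution $\hat p$ of $k$ samples from a distribution $p$ on $m$ elements satisfies $E\,\mathsf h(\hat p,p)^2\le m/k$.

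**Lemma 4.** Suppose a bounded estimator $T$ has error $r$ for a function $F$ on a convex class, using either $k$ samples or Poisson sampling at rate $k$. Then on that class
$$|F(x)-F(x')|\le r\big(2+4\sqrt k\,\mathsf h(x,x')\big).$$

*Proof.* Along $x_t=(1-t)x+tx'$ the Fisher information is
$$k\sum_i\frac{(x_i-x_i')^2}{x_{t,i}}\le \frac{2k\,\mathsf h(x,x')^2}{\min(t,1-t)}.$$
By the Cramér–Rao inequality, $|\frac d{dt}E_tT|$ is at most $r$ times its square root. Integrate over $t$ and add the biases at the two ends. ∎

## 4 Summary of Results

**Theorem 1.** For every $D\ge1$ there is a constant $C$ with the following property. For all $n,k\ge1$ and $k'\ge Ck$ there is a linear map $\pi\mapsto\hat\pi$, from symmetric properties of degree at most $D$ on $\mathcal D^n$ to $k'$-sample estimators of degree at most $D$, such that every $\hat\pi$ has error at most $C\,R_k(\pi)$ on $\mathcal D^n$.

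**Corollary 5.** For every $D\ge1$ there is a constant $C$ such that every symmetric property satisfies, for all $k'\ge Ck$,
$$\max\{R_{k'}(\pi),\,e_D(\pi)\}\ \le\ R^D_{k'}(\pi)\ \le\ C\big(R_k(\pi)+e_D(\pi)\big).$$

*Proof.* The law of $N_I$ is a polynomial function of $p_I$. Hence the mean of an estimator of degree at most $D$ is a property of degree at most $D$, which gives the lower bound. For the upper bound, apply Theorem 1 to an approximation $\pi'$, using $R_k(\pi')\le R_k(\pi)+\sup|\pi-\pi'|$. ∎

Let $R_k(\pi;\beta)$ be the least error on distributions whose probabilities are all at most $\beta$. Put $\beta_0=c_0/D^2$, where $c_0$ is a sufficiently small absolute constant. The next theorem uses the seminorm of Definition 7 and the normalized form $\mathcal E\pi$ of Section 5.3. Both are given by formulas in the kernels.

**Theorem 2.** Let $0<\beta\le\beta_0$. There is $C=C(D,\beta)$ such that for $n\ge4/\beta$, $k'\ge Ck$, and every symmetric property of degree at most $D$,
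$$C^{-1}R_{k'}(\pi;\beta)\ \le\ \|\mathcal E\pi\|_{5k}\ \le\ C\,R_k(\pi;2\beta).$$

**Theorem 3.** Let $n\ge2$, and let $\pi$ have degree at most $D$, with kernels satisfying, on $[0,1]^d$,
$$|f_d(x,x_2,\dots,x_d)-f_d(x',x_2,\dots,x_d)|\le|x-x'|\prod_{j=2}^d(x_j+1/n).$$
Then $R_k^D(\pi)\le C_D\sqrt{n/(k\log n)}$ for all $k$. In particular, the Gini coefficient has a quadratic estimator with error of this order. This order is optimal for the Gini coefficient when $n/\log n\le k\le n^A$, for any fixed $A$ and large $n$.

For $k\le n^{3-\gamma}$ with fixed $\gamma>0$, this rate for the Gini coefficient also follows from learning the sorted distribution [7]. The upper bound of Theorem 3 has no such restriction.

## 5 Lower Bounds and Estimators

From now on $C$ denotes constants that depend only on $D$, and on $\beta$ where it is present. Given $n$ and $k$, we attach to each $x\ge0$ the quantities
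$$\theta=\sqrt{kx},\qquad w=x+1/n,\qquad\sigma=\min(1,\theta^2).$$
We often use that $\sigma/k\le w$, and that $\sum_iw(p_i)=2$ on $\mathcal D^n$. Functions of $x$ are identified with even functions of $\theta\in\mathbb R$. A measure placed in an argument of a kernel means integration in that argument.

### 5.1 Lower Bounds on Property Estimation

Let $\psi$ be the function whose Fourier transform is the convolution of $1_{[-\pi,\pi]}$ with a smooth even probability density supported in $[-\pi/2,\pi/2]$. It is an even Schwartz function that equals $1$ at $0$ and vanishes at the other integers. Its transform $\hat\psi$ equals $1$ on $[-\pi/2,\pi/2]$ and vanishes outside $[-3\pi/2,3\pi/2]$. For $b\ge1$ define the interpolation operator
$$V_bg(\theta)=\sum_{j\in\mathbb Z}g(j/b)\,\psi(b\theta-j).$$

For $\theta\ge0$, let $\nu=\nu_{b,\theta}$ be the signed measure on $\theta'\in[0,\infty)$ such that $\nu(g)=V_bg(\theta)-g(\theta)$ for even $g$. Write $\delta=|\theta'-\theta|$. The next lemma, proved in Appendix A, says that $\nu$ is concentrated near $\theta$ and is almost invisible to Poisson sampling.

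**Lemma 6.** The measure $\nu$ has total mass zero. With absolute constants:

(a) its total variation is at most $C$, and $\int\delta^s\,d|\nu|\le C_s\min(b^{-2},\theta^2)\le C_s\sigma$ for each $s\ge2$;

(b) $\big\|\int Poi(\theta'^2)\,d\nu(\theta')\big\|_1\le C\sigma e^{-b^2/20}$.

**Definition 7.** For a function $\phi$ with $\phi(0)=0$, let $\|\phi\|_k$ be the least $r$ such that, for all $\theta,\theta'\ge0$ and $b\in\{1,2,4,\dots\}$,
$$|\phi(\theta')-\phi(\theta)|\le r\big(w+\sqrt w\,\delta+\delta^2/\sqrt k\big),\tag{1}$$
$$|V_b\phi(\theta)-\phi(\theta)|\le r\big(w+\sqrt{w\sigma}\,e^{-b^2/40}\big).\tag{2}$$
Here $w$ and $\sigma$ are evaluated at $\theta$. For a form with kernels on $[0,\infty)^d$, put
$$\|F\|_k=\max_{d\ge1}\ \sup_{x_2,\dots,x_d}\frac{\|f_d(\cdot,x_2,\dots,x_d)\|_k}{w(x_2)\cdots w(x_d)}.$$

Symmetry enters through the following version of polarization.

**Lemma 8.** Let $d\le D$ and let $m_1,\dots,m_d$ be positive integers. There are coefficients $c_a$, indexed by $a\in\prod_j\{0,\dots,m_j\}$ and satisfying $\sum|c_a|\le C$, such that
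$$m_1\cdots m_d\,f_d(\mu_1,\dots,\mu_d)=\sum_ac_a\,E\,F(X^a)$$
for all forms $F$ of degree at most $D$ and all probability measures $\mu_j$. Here $X^a$ consists of $a_j$ independent draws from each $\mu_j$.

*Proof.* Draw $a_j\sim Bin(m_j,t_j)$ independently. Then $EF(X^a)$ is a polynomial of degree at most $D$ in $t$, and the coefficient of $t_1\cdots t_d$ is the left side. Recover this coefficient by interpolation on $\{0,1/D,\dots,1\}^d$. ∎

Fix $0<\beta\le\beta_0$ and $n\ge4/\beta$, and let
$$\Omega=\{x\in[0,\beta]^{\lfloor n/2\rfloor}:|x|\le1/4\}.$$
For $x\le\beta$ put $m(x)=\lfloor2\beta/w(x)\rfloor$, a positive integer that is at least $\beta/w(x)$. A vector made of at most $m(x_j)$ copies of each of $x_1,\dots,x_d$ lies in $\Omega$ once padded with zeros. So Lemma 8 gives
$$|f_d(x_1,\dots,x_d)|\le C\sup_\Omega|F|\ \prod_jw(x_j)\qquad\text{on }[0,\beta]^d.\tag{3}$$

**Proposition 9.** Suppose a form $F$ of degree at most $D$ has an estimator $T$ with error $r$ on $\Omega$ under Poisson sampling at rate $k$. Then the form $\bar F(x)=F(x\wedge\beta)$ satisfies $\|\bar F\|_k\le Cr$.

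*Proof.* We may assume $r=1$ and $f_0=0$. By Lemma 4, $|F|\le C\sqrt k$ on $\Omega$, and we clip $T$ to this range. Fix $x_2,\dots,x_d\le\beta$, take $m_j=m(x_j)$ for $j\ge 2$, and put
$$\phi(x)=f_d(x\wedge\beta,x_2,\dots,x_d)\Big/\prod_{j\ge2}w(x_j).$$
It suffices to show $\|\phi\|_k\le C$.

*Condition (1).* Let $x,x'\le\beta$, let $w_*$ be the larger of their weights, and take $m_1=m(\max(x,x'))$. By Lemma 4, replacing at most $m_1$ copies of $x$ by $x'$ changes $F$ by at most $2+4\sqrt{m_1}\,\delta$. Lemma 8 then gives
$$|\phi(x)-\phi(x')|\le C(w_*+\sqrt{w_*}\,\delta).$$
Truncation at $\beta$ decreases $w_*$ and $\delta$, so this holds for all $x,x'$. Since $w_*\le2w+2\delta^2/k$, condition (1) follows.

*Condition (2).* By (1) and Lemma 6(a), $|\nu(\phi)|\le C(w+\sqrt{w\sigma}+\sigma)$. If $x\ge\beta/4$ or $k\le16/\beta^2$, then $\sigma\le Cw$ and we are done. Assume neither holds.

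Obtain $\nu'$ from $\nu$ by moving all mass at distance $\delta>k^{1/4}$ to $\theta$. By Lemma 6(a), this moves mass at most $C\sigma/k^2$ and changes $\nu(\phi)$ by at most $C\sigma/k\le Cw$. Every point in the support of $\nu'$ has
$$x'\le2x+2\delta^2/k\le\beta.$$
Scale down the positive and negative parts of $\nu'$ by an absolute constant $C_0\ge1$, and complete each to a probability measure by an atom at $\theta$. This gives $\nu'=C_0(\mu_1-\mu_0)$, where $\mu_0$ and $\mu_1$ obey the moment bounds of Lemma 6(a).

Let $\mu_t=(1-t)\mu_0+t\mu_1$, and let $P_t$ be the law of a Poisson count whose parameter is drawn from $\mu_t$. By Lemma 6(b),
$$v:=\|P_1-P_0\|_1\le C\sigma\big(e^{-b^2/20}+k^{-2}\big).$$
Take $m_1=m(x)$ and fix an index $a$ in Lemma 8. Let $X$ consist of $a_1$ draws from $\mu_t$ and $a_j$ copies of $x_j$ for $j\ge2$. We claim that, uniformly in $t$,
$$E_t(T-F(X))^2\le C\qquad\text{and}\qquad\mathrm{Var}_t\,F(X)\le C.\tag{4}$$

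Put $Z=\sum_{i\le a_1}2\delta_i^2/k$. If $c_0$ is small, then $|X|\le1/8+Z$ and $EZ\le2C_2m_1w\le1/100$. The summands of $Z$ are independent and at most $2/\sqrt k$, so $Ee^{\sqrt kZ/2}\le e^{\sqrt k/100}$. Hence
$$E\big[(1+Z)^{2D}\,1_{Z>1/8}\big]\le C/k.$$
When $Z\le1/8$ we have $X\in\Omega$. In all cases, (3) gives $|T-F(X)|\le C\sqrt k(1+Z)^D$. This proves the first half of (4).

By (1), replacing the $i$th random entry of $X$ by $x$ changes $F$ by at most
$$C\big(w+\sqrt w\,\delta_i+\delta_i^2/\sqrt k\big)(1+Z_{-i})^D,$$
where $Z_{-i}$ omits the $i$th summand. The two factors are independent, so the mean square of this change is at most $Cw$. The Efron–Stein inequality gives $\mathrm{Var}_tF(X)\le Cm_1w\le C$, proving (4).

By (4), $\mathrm{Var}_tT\le C$. The Fisher information of the counts about $t$ is at most $m_1v/\min(t,1-t)$. Integrating the Cramér–Rao inequality, and using (4) at the two ends, gives
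$$|E_1F(X)-E_0F(X)|\le C(1+\sqrt{m_1v}).$$
Lemma 8 now yields $|\nu'(\phi)|\le C(w+\sqrt{wv})$. Since $\sigma/k^2\le w$, this proves (2). ∎

### 5.2 Constructing Polynomial Estimators

We now prove a converse. Put $K=10^6$, and for a signed measure $\mu$ write $\|\mu\|_w=\int_{(0,\infty)}w\,d|\mu|$.

**Lemma 10.** There are signed measures $S_0,S_1,\dots$, depending only on $n$ and $k$, such that $S_0$ is the unit mass at $0$ and the following holds. Let $x\in[0,1]$, $N\sim Poi(Kkx)$ and $\bar S=ES_N$. Then
$$\|\bar S\|_w\le Cw,\qquad E\|S_N\|_w^2\le Cw,$$
and every $\phi$ with $\|\phi\|_k\le1$ satisfies
$$|\bar S\phi-\phi(x)|\le Cw,\qquad\mathrm{Var}(S_N\phi)\le Cw.$$

*Proof.* We interpolate more finely where the weight is smaller, and then estimate the interpolant without bias.

*The mean.* Put $W=w+1/k$, so that $\sigma W\le2w$ and $W(\theta+u)\le2(1+u^2)W(\theta)$. Let $\eta_l=\exp(-4^l/200)$. Let $L$ be the largest $l\ge1$ with $\eta_l\ge1/n+1/k$, or $0$ if there is none. Define cutoffs
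$$\chi_0=1,\qquad\chi_l(\theta)=\psi\big(\theta/\sqrt{k\eta_l}\big)\quad(1\le l\le L),\qquad\chi_{L+1}=0.$$
Put $A_0=V_1$ and $A_l=\chi_l\,(V_{2^l}-V_{2^{l-1}})$ for $l\ge1$, and let
$$V=\sum_{l=0}^LA_l=\sum_{l=0}^L(\chi_l-\chi_{l+1})V_{2^l}.$$
For $1\le l\le L$ we have $|\chi_l|\le C\min(1,\eta_l/W)$ and $|1-\chi_l|\le Cx/\eta_l$. Also $\eta_{L+1}\le W$, and the $\eta_l$ decrease at least geometrically. Therefore
$$\sum_l|\chi_l-\chi_{l+1}|\le C,\qquad|\chi_l-\chi_{l+1}|\le CW/\eta_{l+1}.$$
If $|g|\le w$, then Lemma 6(a) gives $|V_bg|\le Cw$, and so $|Vg|\le Cw$. By (2), for $x\le1$,
$$|V\phi-\phi|\le Cw+C\sqrt{w\sigma}\,W\sum_le^{4^l/50-4^l/40}\le Cw.$$
Both claims about $\bar S$ will follow once we arrange that $\bar Sg=Vg(\theta)$.

*Unbiased estimation.* Given $N$, draw a chi-squared variable $Q$ with $1+2N$ degrees of freedom, and set $Y=\sqrt{Q/2K}$. By the classical Poisson mixture formula for the noncentral chi-squared law, $Y$ is distributed as $|\theta+\zeta/\sqrt{2K}|$, with $\zeta$ standard Gaussian.

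Define $\kappa_l$ by $\hat\kappa_l(\xi)=e^{\xi^2/4K}\,\hat\psi(\xi/(10\cdot2^l))$. Rescaling and bounding four derivatives of this transform gives
$$\int(1+u^2)|\kappa_l(u)|\,du\le Ce^{700\cdot4^l/K}\le C\eta_l^{-1/4}.\tag{5}$$
For even $g$ with $|g|=O(w)$, set
$$S_Ng=E\Big[\sum_{l=0}^L(\kappa_l*A_lg)(Y)\ \Big|\ N\Big].$$
This defines a signed measure supported on a lattice. The function $A_lg$ is even and has spectrum in $|\xi|\le10\cdot2^l$, where $\hat\kappa_l$ inverts the Gaussian characteristic function. Hence $ES_Ng=Vg(\theta)$. Taking $\theta=0$ shows that $S_0g=Vg(0)=g(0)$.

*Second moments.* Suppose that $|g|\le w$, or that $g=\phi$. For $l\ge1$, the bound on $\chi_l$ gives $|A_lg|\le C\sqrt{\eta_lW}$ everywhere; in the second case we also use (2). By (5),
$$\sum_{l\ge1}|\kappa_l*A_lg|\le C\sqrt W\sum_l\eta_l^{1/4}\le C\sqrt W.$$
For $l=0$ and $|g|\le w$ we have $|\kappa_0*A_0g|\le CW$. For $g=\phi$ and $x\le1$, condition (1) gives
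$$|\phi(\theta')-\phi(\theta)|\le C\sqrt{W(\theta)}\,\big(1+(\theta'-\theta)^2\big).$$
Both $A_0$ and convolution with $\kappa_0$ fix constants and preserve a bound of this shape. Taking expectations over $Y$, we obtain
$$E\|S_N\|_w^2\le CW,\qquad E\big(S_N\phi-\phi(\theta)\big)^2\le CW.$$

If $\theta\ge1$, then $W\le2w$ and we are done. If $\theta<1$, each value $N\ge1$ has probability at most $e^K\theta^2$ times its probability at $\theta=1$. Both $\|S_0\|_w$ and $S_0\phi$ vanish, and at $\theta=1$ we have $\phi^2\le CW$ by (1). So the second moments of $\|S_N\|_w$ and $S_N\phi$ are at most $C\theta^2(1/k+1/n)\le Cw$. ∎

**Proposition 11.** Let $F$ be a form of degree at most $d\le D$, and let $k'\ge2Kk$. There is a $k'$-sample estimator of degree at most $d$, depending linearly on $F$, with error at most $C\|F\|_k$ on $\mathcal D^n$.

*Proof.* Put $r=\|F\|_k$ and $w_i=w(p_i)$. Under Poisson sampling at rate $Kk$, use
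$$\hat F=f_0+\sum_{I\ne\emptyset}f_{|I|}\big((S_{N_i})_{i\in I}\big).$$
The mean of the term indexed by $I$ is $f_{|I|}((\bar S_i)_{i\in I})$. Replace the $\bar S_i$ by unit masses at the $p_i$, one at a time. By Lemma 10, the bias of this term is at most $Cr\prod_{i\in I}w_i$. Since $\sum w_i=2$, the total bias is at most $Cr$.

For the variance, write $S_{N_i}=\bar S_i+U_i$, with the $U_i$ independent and centered. Then $\hat F-E\hat F$ is the sum, over nonempty $J$, of the orthogonal variables
$$\hat F_J=\sum_{I\supseteq J}f_{|I|}(U_J,\bar S_{I\setminus J}).$$
In each term, condition on all but one of the $U_j$. Apply the variance bound of Lemma 10 to that argument, and the $\|\cdot\|_w$ bounds to the others. Minkowski's inequality gives
$$\|\hat F_J\|_2\le Cr\prod_{j\in J}\sqrt{w_j}\ \sum_{I\supseteq J,\,|I|\le d}\ \prod_{i\in I\setminus J}w_i\le Cr\prod_{j\in J}\sqrt{w_j}.$$
Summing squares gives $\mathrm{Var}\,\hat F\le Cr^2$.

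Now suppose we have exactly $k'$ samples. Draw $M\sim Poi(Kk)$. If $M\le k'$, apply $\hat F$ to a random subsample of size $M$, and otherwise output $f_0$. The second case has probability at most $1/k$. Condition (1) at $\theta=0$ gives $|F-f_0|\le Cr\sqrt k$ on $\mathcal D^n$, so the error remains at most $Cr$.

Finally, average over $M$ and the subsample. Given $M$, the law of the subsampled counts on $I$ depends only on $N_I$, so the degree is preserved. ∎

### 5.3 Removing the Normalization

Proposition 9 needs an estimator on vectors of varying mass, whereas we are given one only on distributions. We bridge this gap by choosing the right form to represent $\pi$.

Keep $\beta$ and $n$ as in Section 5.1, and let $\mathcal L=\{p\in\mathcal D^n:\max_i p_i\le2\beta\}$. Let $\pi$ have degree at most $d\le D$, with kernels $g_0,\dots,g_d$. For a vector $x$ of any length with entries in $[0,1]$, put $J(x)=(1-|x|)/\beta$ and
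$$F(x)=\sum_{|I|+e\le d}\binom{J(x)}{e}\,g_{|I|+e}(x_I,\underbrace{\beta,\dots,\beta}_{e}).$$
When $J(x)$ is a nonnegative integer, this is the formula for $\pi$ evaluated on $x$ followed by $J(x)$ copies of $\beta$. In particular $F=\pi$ on $\mathcal D^n$. The binomial coefficient is a polynomial of degree $e$ in $|x|$, so $F$ is a form of degree at most $d$. Define
$$\mathcal E\pi(x)=F(x\wedge\beta).$$

**Proposition 12.**

(a) The form $\mathcal E\pi$ depends only on the restriction of $\pi$ to $\mathcal L$, and does so linearly. The map $\mathcal E$ fixes constants, and $\sup_{\mathcal D^n}|\mathcal E\pi|\le C\sup_{\mathcal L}|\pi|$.

(b) On $\mathcal D^n$ we have $\pi(p)-\mathcal E\pi(p)=\sum_{i:\,p_i>\beta}\Phi(p_i;p_{-i})$, where each $\Phi(x;\cdot)$ is a form of degree at most $d-1$. The difference is zero if $d=0$.

(c) If $\pi$ has a $k$-sample estimator with error $r$ on $\mathcal L$, then $\|\mathcal E\pi\|_{5k}\le Cr$.

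*Proof.* Let $\mathcal A$ be the operator on forms that appends $D+1$ independent uniform entries from $[0,\beta]$ and takes the expectation. The operator $\mathrm{Id}-\mathcal A$ lowers degree, so its $(D+1)$st power annihilates $F$. Thus
$$F=\sum_{j=1}^{D+1}(-1)^{j+1}\binom{D+1}{j}\mathcal A^jF.\tag{6}$$

Fix $j$, put $B=j(D+1)$, and let $x\in\Omega$ have mass $s$. Draw $u_1,\dots,u_{B-1}$ independently and uniformly from $[0,1]$. Let $u_B$ be the fractional part of $(1-s)/\beta-\sum_{b<B}u_b$. Any $D$ of the variables $u_1,\dots,u_B$ are independent and uniform. As $F$ has degree at most $D$, we have $\mathcal A^jF(x)=E\,F(x,\beta u)$.

By construction, $J(x,\beta u)$ is an integer in $[0,1/\beta]$. Let $z(s,u)$ be the vector $\beta u$ followed by that many copies of $\beta$, and then by zeros. The vector $(x,z(s,u))$ needs at most $n/2+(D+1)^2+1/\beta\le n$ entries, so it lies in $\mathcal L$. Therefore
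$$\mathcal A^jF(x)=E_u\,\pi\big(x,z(s,u)\big).\tag{7}$$

Equations (6), (7) and (3) prove (a). For (b), let $f_e$ be the kernels of $F$. A term $f_e(p_I)-f_e(p_I\wedge\beta)$ vanishes unless some $i\in I$ has $p_i>\beta$. Divide each such term equally among these indices.

For (c), by (6) and Proposition 9, it suffices to estimate (7) on $\Omega$ with error $Cr$ under Poisson sampling at rate $5k$. Split the counts into independent parts of rates $k$ and $4k$. The first part gives an estimate $\hat s\in[0,1/4]$ with $E(\hat s-s)^2\le1/k$.

Fix $u_1,\dots,u_{B-1}$ and put $v=(x,z(\hat s,u))$. Then $|v|=1+s-\hat s\ge3/4$, and so $v/|v|\in\mathcal L$. Complete the second part of the counts to a rate-$4k$ Poisson sample from $v$ by simulating the known entries $z(\hat s,u)$. If this sample has at least $k$ points, run the given estimator on $k$ of them. Otherwise, which has probability at most $C/k$, output a fixed value taken by $\pi$ on $\mathcal L$. By Lemma 4, $\pi$ varies by at most $Cr\sqrt k$ on $\mathcal L$, so we have estimated $\pi(v/|v|)$ with error $Cr$. Averaging the output over $u$ estimates $E_u\pi(v/|v|)$ with the same error.

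It remains to compare this quantity with (7). Put $\Delta=|s-\hat s|/\beta$. Except with probability at most $\Delta$ over $u$, the vectors $z(s,u)$ and $z(\hat s,u)$ differ only by a shift of $\Delta$ in $u_B$. Since $\int_0^1(\sqrt{t+\Delta}-\sqrt t)\,dt\le\Delta$ and $\mathsf h(v,v/|v|)\le|s-\hat s|$, we get
$$E_u\,\mathsf h\big(v/|v|,\ (x,z(s,u))\big)\le C|s-\hat s|.$$
By Lemma 4 the two averages differ by at most $Cr(1+\sqrt k\,|s-\hat s|)$, whose root mean square is at most $Cr$. ∎

*Proof of Theorem 2.* The right inequality is Proposition 12(c). The left one follows from Proposition 11, because $\mathcal E\pi=\pi$ when all probabilities are at most $\beta$. ∎

### 5.4 Heavy Elements

Once an element of large mass is removed, another may be large relative to what remains. We therefore define heaviness sequentially. Put $\beta_j=2^{-j}\beta_0$. Call a vector $y\in[0,1]^j$ with $|y|\le1$ *heavy* if its entries can be ordered so that
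$$y_t>\beta_j\,(1-y_1-\dots-y_{t-1})\qquad(1\le t\le j).\tag{8}$$
For any distribution $p$, at most $\beta_j^{-j}$ sets $H$ of size $j$ have $p_H$ heavy. Let $q^H$ be $p$ conditioned on the complement of $H$, chosen arbitrarily if the complement has mass zero.

*Proof of Theorem 1.* Put $r=R_k(\pi)$. If $n<D+4/\beta_{D+1}$, the plug-in estimator $\pi(\hat p)$ has degree at most $D$, and its error is at most $Cr$ by Lemma 4. Assume that $n$ is larger.

We construct properties $\pi_0=\pi,\pi_1,\dots,\pi_{D+1}=0$ satisfying two conditions.

**(A)** We have $\pi_j(p)=\sum_{|H|=j}g_{p_H}(q^H)$. Each $g_y$ is a property of degree at most $D-j$ on $\mathcal D^{n-j}$ that depends only on the multiset $y$. It is zero unless $y$ is heavy, and it is constant if $|y|=1$.

**(B)** We have $R_{k_j}(\pi_j)\le Cr$, where $k_j$ is a multiple of $k$ by a factor depending only on $j$ and $D$.

We also show that $\pi_j-\pi_{j+1}$ has an estimator of degree at most $D$ with error $Cr$, for every sample size $k'\ge Ck_j$. This implies (B) for $j+1$, and the sum of these estimators is $\hat\pi$. Both conditions hold for $j=0$. Assume them for some $j\le D$.

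*Step 1: the next property.* Use Proposition 12 on $n-j$ elements with $\beta=\beta_{j+1}$, so that $\mathcal L$ consists of the distributions bounded by $\beta_j$.

Let $\rho=1-|y|$ and $q\in\mathcal L$. In the distribution $(y,\rho q)$, no set of $j$ positions other than the first $j$ can be heavy. Indeed, in an ordering satisfying (8), the first entry taken from $\rho q$ would have to exceed $\beta_j\rho$. Hence
$$g_y(q)=\pi_j(y,\rho q)\qquad(q\in\mathcal L).\tag{9}$$
Put $\bar g_y=\mathcal Eg_y$ and
$$\pi_{j+1}(p)=\sum_{|H|=j}(g_{p_H}-\bar g_{p_H})(q^H).$$
By Proposition 12(b), each nonzero summand splits into terms indexed by the $i\notin H$ with $q^H_i>\beta_{j+1}$. For such $i$, the vector $p_{H\cup\{i\}}$ is heavy. Given that vector, the term has degree at most $D-j-1$ in $q^H_{-i}=(1-q^H_i)\,q^{H\cup\{i\}}$. Grouping terms by $H\cup\{i\}$ proves (A) for $j+1$. For $j=D$ we obtain $\pi_{D+1}=0$.

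*Step 2: estimating $\bar g_y$ when $y$ is known.* Put $\lambda=k_j\rho$. By (9), (B) and Lemma 4, $g_y$ varies by at most $Cr(1+\sqrt\lambda)$ on $\mathcal L$.

If $\lambda<1$, Proposition 12(a) shows that $\bar g_y$ is everywhere within $Cr$ of its value at the uniform distribution. We output that value.

If $\lambda\ge1$, then $\lceil2\lambda\rceil$ samples from $q$ suffice to simulate $k_j$ samples from $(y,\rho q)$, except with probability at most $1/\lambda$. Outputting a fixed value of $g_y$ in the exceptional case, we can estimate $g_y$ on $\mathcal L$ with error $Cr$. Propositions 12(c) and 11 then apply.

In both cases, if $k'\ge Ck_j$ and $k'\rho$ is an integer, we obtain an estimator $T_y$ of $\bar g_y$ that uses $k'\rho$ samples. It has degree at most $D-j$ and error at most $Cr$ on all of $\mathcal D^{n-j}$. It is zero unless $y$ is heavy.

*Step 3: the estimator.* Let $\hat p=N/k'$. We estimate $\pi_j-\pi_{j+1}=\sum_H\bar g_{p_H}(q^H)$ by
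$$\sum_{|H|=j}T_{\hat p_H}(N_{[n]\setminus H}).$$
This expression is symmetric, and it is a sum of functions of at most $j+(D-j)$ counts. So it has degree at most $D$.

Let $X_H$ be the error of the summand indexed by $H$. It vanishes unless $p_H$ or $\hat p_H$ is heavy. At most $C$ of the $X_H$ are therefore nonzero, and the mean squared error is at most $C\sum_HEX_H^2$. Put
$$\Delta_H=\sqrt{k'}\ \mathsf h\big((\hat p_H,1-|\hat p_H|),\ (p_H,1-|p_H|)\big).$$
By Proposition 12(a), (9) and Lemma 4,
$$\sup|\bar g_{\hat p_H}-\bar g_{p_H}|\le Cr(1+\Delta_H).$$
Given $N_H$, the other samples are independent draws from $q^H$, so Step 2 applies to them. It is therefore enough to show that
$$E\sum_H(1+\Delta_H^2)\,1[\,p_H\text{ or }\hat p_H\text{ is heavy}\,]\le C.\tag{10}$$

*Step 4: proof of (10).* The boundedly many sets with $p_H$ heavy contribute at most $C$, because $E\Delta_H^2\le j+1$.

For the sets with $\hat p_H$ heavy, first consider $m$ samples from any distribution $q$, with empirical distribution $\hat q$. Put $\Gamma_i=\sqrt m\,\mathsf h((\hat q_i,1-\hat q_i),(q_i,1-q_i))$. We claim that
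$$E\sum_{i:\,\hat q_i>\beta_j}(1+\Gamma_i^2)\le C.\tag{11}$$
The sum has at most $1/\beta_j$ terms. At most $2/\beta_j$ indices have $q_i>\beta_j/2$, and each has $E\Gamma_i^2\le2$. Any other index in the sum satisfies
$$\Gamma_i^2\le2m\le8m(\hat q_i-q_i)^2/\beta_j^2,$$
and $E\sum_im(\hat q_i-q_i)^2\le1$. This proves (11).

Now condition on the counts of a set $H'$, and apply (11) to the remaining samples from $q^{H'}$. If none remain, no further element can satisfy (8). The triangle inequality gives $\Delta_{H'\cup\{i\}}\le\Delta_{H'}+\Gamma_i$, and so
$$1+\Delta_{H'\cup\{i\}}^2\le2(1+\Delta_{H'}^2)(1+\Gamma_i^2).$$
Consider the expected sum of $1+\Delta^2$ over the ordered $t$-tuples whose empirical masses satisfy the first $t$ inequalities of (8). It equals $1$ for $t=0$, and by (11) it grows by at most a constant factor at each step. Taking $t=j$ proves (10).

Finally, by (9) and Proposition 12(a), every $\bar g_y$ depends linearly on $\pi$, and hence so does every $T_y$. The optimal estimator was used only in the analysis. Thus $\pi\mapsto\hat\pi$ is linear and depends only on $D,n,k$ and $k'$. ∎

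## References

[1] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.

[2] N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

[3] T. T. Cai and M. G. Low. Nonquadratic estimators of a quadratic functional. *Ann. Statist.*, 33, 2005.

[4] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19, 1991.

[5] D. L. Donoho and M. Nussbaum. Minimax quadratic estimation of a quadratic functional. *J. Complexity*, 6, 1990.

[6] Y. Han. On the high accuracy limitation of adaptive property estimation. *AISTATS*, 2021.

[7] Y. Han, J. Jiao, and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

[8] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.

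[9] Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. *NeurIPS*, 2019.

[10] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[11] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 64, 2018.

[12] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61, 2015.

[13] A. Juditsky and A. Nemirovski. Estimating linear and quadratic forms via indirect observations. arXiv:1612.01508.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[15] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

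[16] L. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21, 1990.

[17] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[18] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[19] P. Valiant. Testing symmetric properties of distributions. *STOC*, 2008.

[20] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.

## A Proof of Lemma 6

Let $g$ be bounded, with spectrum in $[-b,b]$. The function $s\mapsto g(s/b)\psi(t-s)$ has spectrum strictly inside $(-2\pi,2\pi)$. By Poisson summation, its sum over the integers equals its integral, which is $g(t/b)$. So $V_bg=g$. Taking $g=1$ shows that $\nu$ has mass zero.

(a) The rapid decay of $\psi$ bounds the total variation and gives $\int\delta^sd|\nu|\le C_sb^{-s}$. This suffices when $\theta\ge1/b$. When $\theta<1/b$, the mass at $j/b$, for $j\ge1$, is $\psi(b\theta-j)+\psi(b\theta+j)$. This is an even function of $b\theta$ that vanishes at $0$, so its absolute value is at most $C_s(b\theta)^2j^{-s-2}$. These atoms contribute at most $C_s\theta^2$ to the integral, and so does the atom at $0$.

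(b) For a sequence $t_j\in[-1,1]$, put
$$g(z)=e^{-z^2}\sum_jt_j\,z^{2j}/j!.$$
We must bound $e=V_bg-g$ uniformly over such sequences. The function $g$ is even and entire, and $|g(a+iy)|\le e^{2y^2}$.

We use a classical theorem [2]: a function that is real on $\mathbb R$, and analytic and bounded by $M$ in the strip $|\mathrm{Im}\,z|<y$, is uniformly within $CMe^{-by}$ on $\mathbb R$ of an entire function of exponential type at most $b$. The operator $V_b$ fixes this approximant, and has bounded norm on bounded functions. Taking $y=b/4$ gives $\|e\|_\infty\le Ce^{-b^2/8}$.

Also $\|e''''\|_\infty\le Cb^4$. The Landau–Kolmogorov inequality $\|e''\|_\infty^2\le C\|e\|_\infty\|e''''\|_\infty$ then gives $\|e''\|_\infty\le Ce^{-b^2/20}$. Since $e$ is even and $e(0)=0$, we conclude that $|e(\theta)|\le C\min(1,\theta^2)\,e^{-b^2/20}$. ∎

## B Proof of Theorem 3

Extend the kernels to $[0,\infty)^d$ by truncating their arguments at $1$. Each normalized section $\phi$ is $1$-Lipschitz in $x$, so
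$$|\phi(\theta')-\phi(\theta)|\le(2\theta\delta+\delta^2)/k.$$
Thus (1) holds with constant $2/\sqrt k$. By Lemma 6(a),
$$|V_b\phi-\phi|\le C\sqrt{x/k}\,\min(1/b,\theta).$$
If $b^2\ge\log n$, this is at most $Cw\sqrt{n/(k\log n)}$, because $\sqrt{x/n}\le w$. Otherwise it is at most
$$C\sqrt{w\sigma/k}\le Cn^{1/40}k^{-1/2}\sqrt{w\sigma}\,e^{-b^2/40}.$$
Hence the seminorm is at most $C\sqrt{n/(k\log n)}$, and Proposition 11 gives the upper bound for sample sizes of at least $2K$. For smaller sizes a constant estimator suffices, since $|\pi-f_0|\le C$. By Example 3, $G/2$ satisfies the hypothesis.

For the lower bound, let $m=\lfloor n/2\rfloor$, let $u$ be uniform on $[m]$, and let $p\in\mathcal D^m$. Write $M(p)=\sum_{i<j}\min(p_i,p_j)$, and let $p^*$ be the concatenation $(p/2,u/2)$. Then
$$M(p^*)=\tfrac12M(p)+\tfrac12M(u)+\tfrac m2\big(1-\tfrac12\|p-u\|_1\big).$$
Samples from $p^*$ can be simulated using samples from $p$. So estimating $G$ at $p$ and at $p^*$ estimates $\|p-u\|_1$ with error $O(R_k(G))$. Jiao, Han and Weissman [11] show that the latter task has minimax error of order $\sqrt{m/(k\log m)}$ when $m/\log m\lesssim k\le m^{O(1)}$. ∎

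## C A Counterexample Without Symmetry

Let the domain be $\mathbb F_2^s$, with $n=2^s$, and restrict to distributions with all $p_x\le2/n$. Use Poisson sampling at rate $k$. With $\chi_a$ denoting the characters, consider the cubic property
$$\pi(p)=n\sum_{x+y+z=0}p_xp_yp_z=\sum_a(E_p\chi_a)^3.$$

**Proposition 13.** On this class, $\pi$ can be estimated with error $O(\sqrt{\log n/k})$. For $D\ge3$ and $k\le n^{1/D}$, every estimator that is a sum of functions of at most $D$ counts has error at least $c_D>0$.

*Proof.* The empirical Fourier coefficients are uniformly accurate to $O(\sqrt{\log n/k})$ in root mean square. Output the value of $\pi$ at a distribution in the class whose coefficients are uniformly closest to them. Since $\sum_a(E_p\chi_a)^2\le2$ throughout the class, the error is of the same order.

For the lower bound we use the low-degree likelihood ratio method [10]. The uniform distribution has $\pi=1$, while $p^a=(1+\chi_a)/n$ has $\pi=2$ for $a\ne0$. Put $\lambda=k/n$. Project the likelihood ratio of the uniform mixture of the $p^a$, relative to the uniform distribution, onto sums of functions of at most $D$ counts. Its squared norm is
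$$\Lambda^2=E_{a,a'}\sum_{|I|\le D}\ \prod_{i\in I}\big(e^{\lambda\chi_{a+a'}(i)}-1\big).$$
The terms with $a=a'$ contribute $O_D(k^D/n)$. For $a\ne a'$, the inner sum is a sum of coefficients of $(1+ct-ct^2)^{n/2}$, where $c=2\cosh\lambda-2$. It is therefore at most $e^{nc}=O(1)$. So $\Lambda=O_D(1)$.

If such an estimator has error $r$, its means under the two hypotheses differ by at least $1-2r$. By Cauchy–Schwarz they differ by at most $\Lambda r$. Hence $r\ge1/(2+\Lambda)$. ∎
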